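# Spike-timing-dependent plasticity organizes sparse networks of Poisson neurons to criticality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a noise-driven random network of $N$ Poisson neurons whose synapses undergo additive potentiation and multiplicative depression, with no weight cutoff and no homeostasis. The neurons respond linearly to weak input, the mean number $K$ of afferent synapses grows at least as a power of $N$, and the weights and the noise rate are of order $1/K$. The initial weights are independent and subcritical, and the plasticity parameter may take any value for which mean-field theory predicts a subcritical network. We prove that, at a fixed plasticity rate, the weight distribution converges as $N\to\infty$ to that of an explicit self-consistent random walk. In this limit the long-time distance of the branching ratio from $1$ lies between two constant multiples of $\epsilon+p$, where $\epsilon\le1$ is the scaled noise rate and $p$ is the limiting connection density. Sparse, weakly driven networks therefore approach criticality without tuning of the plasticity, with avalanche exponents $3/2$ and $2$, while all-to-all networks do not. For $p=0$ we also find the tail index of the stationary weights and show that, for small enough plasticity rates, the organized state lasts for any prescribed power of $K$.

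## I. Introduction

Spontaneous activity in cortical cultures occurs in avalanches whose sizes and durations resemble those of a critical branching process [1]. Since nobody adjusts the synapses of a culture, this suggests that the network finds its critical point by itself. The natural candidate for the mechanism is spike-timing-dependent plasticity (STDP).

Chen and Jasnow [2] developed a mean-field theory for a noise-driven network with the STDP rule of van Rossum, Bi, and Turrigiano [3]. They treated the spike trains on the two sides of a synapse as independent. Each weight then performs a random walk around the plasticity parameter $w^\star$, so criticality requires tuning. They closed by asking what missing element could push such a network to a critical state. Their all-to-all simulations (see also [4]) gave no sign of one, and they suggested that sparse networks might be better suited.

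Self-organization toward criticality has been explained analytically for depressing synapses [5], homeostatic plasticity [6], and neurite growth [7]. The last of these, by Kossio *et al.*, is closest to our work: it uses Poisson neurons and obtains the same avalanche laws, but with a target firing rate built into the rule. For STDP the evidence has come from simulations [8–10]. The review [11] observes that these usually involve some fine tuning, and suggests that STDP alone may not suffice.

The theory of STDP in recurrent networks usually starts from drift equations for infinitely slow learning [12,13]. Robert and Vignoud [14] justified such equations for a single synapse. Helson, Tanré, and Veltz [15] derived a large-network limit for binary neurons without assuming slow learning, leaving convergence and long-time behavior open.

In the current study we show that, for Poisson neurons with a linear response to weak input, the plasticity rule needs no additional element. We keep the synaptic transmission and the plasticity of [2], and place $N$ neurons on a random graph of mean in-degree $K\ge N^\gamma$, with $K/N\to p$. The noise rate is $\epsilon/K$. The parameter $w^\star$ is arbitrary, except that the branching ratio $g$ of a network with all weights equal to $w^\star$ lies in $(0,1)$. For independent, bounded, subcritical initial weights, we prove that the branching ratio at time $K^2s$ converges as $N\to\infty$ to a deterministic function $m(s)$. For $\epsilon\le1$,

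$$
c_g(\epsilon+p)\le\liminf_{s\to\infty}[1-m(s)]\le\limsup_{s\to\infty}[1-m(s)]\le\frac{2\epsilon+p}{g},\tag{1}
$$

where $c_g>0$ depends only on $g$. The independence assumption would instead give $m(s)\to g$. Thus the whole subcritical phase of the mean-field theory is carried to the critical point exactly when both noise and density become small. To our knowledge, this is the first proof of self-organized criticality from this plasticity rule alone.

The mechanism is a competition between two kinds of spike pairs. At firing rate $\lambda$, chance pairs occur at a rate proportional to $\lambda^2$ and pull a weight $w$ toward $w^\star$. Pairs in which the presynaptic spike causes the postsynaptic one occur at a rate proportional to $w\lambda$ and only potentiate. This causal term is known from single-neuron theories [3,12], as is the ability of STDP to regulate a firing rate [12]. Here it makes the weights grow until $\lambda$ reaches a level that does not vanish with the noise, which requires a branching ratio near $1$. In a dense network, common input and short loops supply depressing pairs at any firing rate, and growth stops earlier.

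Two limits of scope should be stated. The hard-threshold integrate-and-fire neuron of [2] does not respond to weak input and is not covered. Also, the critical point reached here is that of a branching process, rather than the endpoint of the first-order line discussed in [2].

Section II defines the model. Section III constructs the limiting random walk and proves (1). Section IV proves that the network converges to this walk. Section V treats avalanches and long-time stability, and Section VI concludes.

## II. Model

### A. Neurons and neural transmission

Each synapse $j\to i$, with $j\ne i$, is present independently with probability $p_N$. Its indicator is $A_{ji}$ and its weight is $w_{ji}$, which is zero if the synapse is absent. Let $S_i(t)$ count the spikes of neuron $i$. Factors multiplying $dS_i$ are evaluated just before the spike.

Transmission follows the Tsodyks–Uziel–Markram model [16]. With the decay time of the active transmitter as the unit of time,

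$$
dY_j=-Y_j\,dt+uX_j\,dS_j,\qquad dZ_j=(Y_j-Z_j/\tau_R)\,dt,\qquad X_j=1-Y_j-Z_j,\tag{2}
$$

where $0<u\le1$ and $\tau_R>0$. Neuron $i$ fires with conditional intensity

$$
\lambda_i=\lambda_0+\Phi(G_i),\qquad G_i=\sum_jw_{ji}Y_j.\tag{3}
$$

The term $\lambda_0$ describes independent Poisson noise. The response function $\Phi\ge0$ is Lipschitz, with $\Phi(G)=cG+O(G^2)$ as $G\to0$ and $c>0$.

### B. Spike-timing-dependent plasticity

Every present synapse follows the rule used in [2],

$$
dw_{ji}=r\,(w^\star Y_j\,dS_i-w_{ji}Y_i\,dS_j),\qquad 0<r<1.\tag{4}
$$

A spike raises the total weight by a bounded amount. The number of spikes is therefore dominated by a linear birth process, and the model is defined for all time.

### C. Noise and scaling

Put $K=p_NN$. Throughout the paper we assume

$$
p_N\to p\in[0,1],\qquad K\ge N^\gamma,\qquad\lambda_0=\frac\epsilon K,\qquad w^\star=\frac g{cuK},\tag{5}
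$$

with $\gamma>0$, $\epsilon>0$, and $0<g<1$. These three numbers, as well as $r,u,\tau_R,\Phi$, are fixed as $N\to\infty$.

In the variables $\omega_{ji}=cuKw_{ji}$, $y_j=Y_j/u$, and $\rho=ru$, the rule (4) reads

$$
d\omega_{ji}=\rho\,(gA_{ji}y_j\,dS_i-\omega_{ji}y_i\,dS_j).\tag{6}
$$

Initially $Y=Z=0$, and the $\omega_{ji}$ of present synapses are independent draws from a fixed, bounded, nonnegative law with mean $m_0<1$. The uniform start $w_{ji}=w^\star$ is allowed.

Define $W_{ij}=\omega_{ji}/K$, so that $cG=Wy$. To first order, an isolated spike of $j$ evokes $W_{ij}$ spikes of $i$. The *branching ratio* is the spectral radius of $W$.

## III. Random walk in synaptic weight space

### A. Jumps and their rates

The same spike pair changes both $j\to i$ and $i\to j$, so we follow the two synapses together. Their state is

$$
v=(\alpha,\alpha',\omega,\omega'),\qquad\text{standing for}\qquad v_{ji}=(A_{ji},A_{ij},\omega_{ji},\omega_{ij}).
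$$

If $i$ fires a time $a$ after $j$, the state changes by

$$
J_a:\ (\omega,\omega')\mapsto\big(\omega+\alpha\rho ge^{-a},\ (1-\rho e^{-a})\,\omega'\big).\tag{7}
$$

The opposite order gives the map $J'_a$, with primed and unprimed variables exchanged.

For $0\le m<1$, put $x=\epsilon/(1-m)$, which will be $K$ times the firing rate. Define

$$
\pi_m(a,\omega)=x^2+x\omega e^{-a}+p\,b_m(a),\qquad b_m(a)=xm\Big[\frac{2-m}{2(1-m)}e^{-(1-m)a}-e^{-a}\Big]\ge0.\tag{8}
$$

The three terms count chance pairs, causal pairs, and pairs linked through other neurons. A walk with independent spike trains, as in [2], keeps only the first. Our walk has the generator

$$
\mathcal G_mf(v)=\int_0^\infty\Big\{\pi_m(a,\omega)[f(J_av)-f(v)]+\pi_m(a,\omega')[f(J'_av)-f(v)]\Big\}\,da.\tag{9}
$$

Let $\langle v\rangle=1+\omega+\omega'$. For states with the same $(\alpha,\alpha')$, let $|v-\tilde v|=|\omega-\tilde\omega|+|\omega'-\tilde\omega'|$. For $q\ge1$, let $\|f\|_q$ be the least $C$ such that

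$$
|f(v)|\le C\langle v\rangle^q,\qquad|f(v)-f(\tilde v)|\le C\,|v-\tilde v|\max(\langle v\rangle,\langle\tilde v\rangle)^{q-1}.
$$

If $\|f\|_q\le1$, the square brackets in (9) are $O(e^{-a}\langle v\rangle^q)$. Hence, for $m$ bounded away from $1$, both $\mathcal G_mf$ and its derivative in $m$ are $O(\langle v\rangle^{q+1})$.

**Lemma 1.** *Let $m:[0,\bar s]\to[0,m^+]$ be Lipschitz, with $m^+<1$. The walk with generator $\mathcal G_{m(s)}$ is well defined. If $\|f\|_q\le1$, its transition operators satisfy*

$$
\|P_{s,s'}f\|_{q+1}\le C,\qquad P_{s,s+\delta}f=f+\delta\,\mathcal G_{m(s)}f+O(\delta^{3/2}\langle v\rangle^{q+2}).\tag{10}
$$

*Proof.* The jumps of rate $x^2+pb_m$ are affine maps attached to the points of a Poisson process. The sum of $e^{-a}$ over these points is finite on bounded time intervals, so their composition is well defined. The causal jumps have finite total rate $x(\omega+\omega')$ and are inserted one at a time. A jump raises $\langle v\rangle$ by at most $e^{-a}$, so $\mathcal G_m\langle v\rangle^q\le C\langle v\rangle^q$. This excludes explosion and gives $P_{s,s'}\langle v\rangle^q\le C\langle v\rangle^q$ for every $q\ge1$.

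For the first estimate it now suffices to consider $|v-\tilde v|\le1$. Run walks from $v$ and $\tilde v$ that share as many jumps as possible. Shared jumps do not increase their distance, so the first unshared jump occurs at rate at most $x|v-\tilde v|$. By the moment bound, the paths with and without such a jump each contribute $O(|v-\tilde v|\langle v\rangle^q)$ to $P_{s,s'}f(v)-P_{s,s'}f(\tilde v)$.

For the second estimate, put $B=\max(\langle v\rangle,\langle\tilde v\rangle)$. A square bracket in (9) differs between $v$ and $\tilde v$ by at most $C\min(e^{-a}B^q,|v-\tilde v|B^{q-1})$. Bounding the minimum by the geometric mean, and including the change in the rates, gives

$$
|\mathcal G_mf(v)-\mathcal G_mf(\tilde v)|\le C|v-\tilde v|^{1/2}B^{q+1}.
$$

The mean displacement in time $\delta$ is $O(\delta\langle v\rangle^2)$. Dynkin's formula and the Cauchy–Schwarz inequality complete the proof. ∎

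### B. Self-consistency condition

Start the walk with $\alpha=1$, with $\alpha'=1$ with probability $p$, and with independent weights drawn from the initial law. Self-consistency requires

$$
m(s)=\mathbb E\,\omega(s).\tag{11}
$$

Let $m_*$ be the solution in $(g,1)$ of

$$
1-m_*=(2\epsilon+pm_*^2)\Big(\frac1g-\frac1{m_*}\Big),\tag{12}
$$

and put $x_*=\epsilon/(1-m_*)$. The solution exists and is unique because the left side decreases to zero while the right side increases from zero.

**Theorem 1.** *There is a unique continuous $m:[0,\infty)\to[0,1)$ satisfying (11). It obeys $m(s)\le\max(m_0,m_*)$ and*

$$
(1-p)\,m_*\le\liminf_{s\to\infty}m(s)\le\limsup_{s\to\infty}m(s)\le m_*.\tag{13}
$$

*In particular, (1) holds for $\epsilon\le1$. If $p=0$, then $m(s)\to m_*$, and $1-m_*\sim2\epsilon(1-g)/g$ as $\epsilon\to0$. If $p=1$, then $m_*<\sqrt g$ for every $\epsilon$.*

*Proof.* For $\alpha=1$, integration in (9) gives

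$$
\mathcal G_m\omega=\frac{\rho x}2\big[g\omega-(\omega-g)\theta(m)-\omega\omega'\big],\qquad\theta(m)=\frac{2\epsilon+pm^2}{1-m}.\tag{14}
$$

The function $\Xi(m)=gm-(m-g)\theta(m)$ is positive on $[0,m_*)$ and negative on $(m_*,1)$. Any solution of (11) is locally Lipschitz and satisfies $\dot m\le\frac12\rho x\,\Xi(m)$. Since $x\ge\epsilon$, both upper bounds follow.

For existence and uniqueness, fix $\bar s$ and $m^+\in(\max(m_0,m_*),1)$, and consider the map $m\mapsto\min(m^+,\mathbb E\,\omega)$. By the moment bound, its outputs have a common Lipschitz constant. Telescoping the transition operators with (10), and letting $\delta\to0$, shows that inputs $m$ and $\tilde m$ give outputs differing at time $s$ by at most $C\int_0^s|m-\tilde m|$. Picard iteration gives a unique fixed point. The upper bound just proved shows that it never reaches $m^+$.

For the lower bound, let $m_1$ and $m_2$ be the means of $\omega$ for walks started with $\alpha'=0$ and $\alpha'=1$. Then $m=(1-p)m_1+pm_2$. By (14),

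$$
\dot m_1=\tfrac12\rho x\,[gm_1-(m_1-g)\theta(m)],
$$

and $m_2$ satisfies the same linear relation with "$\le$". Their initial values agree, so $m_2\le m_1$ and $(1-p)m_1\le m\le m_1$. If $m_1\le g$, the bracket is at least $g\min(g,2\epsilon)$. If $g\le m_1<m_*$, it is at least $\Xi(m_1)>0$, because $\theta$ increases. Hence $\liminf m_1\ge m_*$, which proves (13).

By (12), $1-(1-p)m_*\le p+(2\epsilon+p)(1/g-1)\le(2\epsilon+p)/g$. If $m_*\ge(1+g)/2$, then (12) also gives $1-m_*\ge c_g(\epsilon+p)$. Otherwise $1-m_*\ge(1-g)/2$, which suffices for $\epsilon\le1$. The statements for $p=0$ and $p=1$ follow directly from (12) and (13). ∎

### C. Synaptic weight distribution

For $p=0$ the walk is one dimensional. Causal pairs make potentiation effectively multiplicative, and a heavy tail arises by the mechanism of Kesten [17]. Define

$$
\Lambda(q)=q\rho\Big(1-\frac g{m_*}\Big)-\int_0^1\frac{1-(1-\rho y)^q}y\,dy.\tag{15}
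$$

This function is convex, is negative at $q=1$, and tends to infinity. It therefore has exactly one zero $\kappa>1$.

**Theorem 2.** *Let $p=0$. The law of $\omega(s)$ converges as $s\to\infty$ to a law of mean $m_*$ that does not depend on the initial law. Its moment of order $q>0$ is finite if and only if $q<\kappa$.*

*Proof.* For $p=0$, Eq. (12) says $gx_*=m_*(x_*-g/2)$. In particular,

$$
k_*:=\rho x_*(x_*-g/2)>0.
$$

Couple walks driven by $x(s)$ and by $x_*$ so that they share as many jumps as possible. Shared depressions contract their distance, and only unshared jumps can enlarge it. Summing these contributions gives

$$
\frac d{ds}\mathbb E|\omega-\tilde\omega|\le-k_*\,\mathbb E|\omega-\tilde\omega|+C|x(s)-x_*|\,\mathbb E(1+\omega+\tilde\omega).
$$

Taking $x(s)\equiv x_*$ shows that the walk at $m_*$ contracts the Wasserstein-1 distance. It thus has a unique stationary law of finite mean. Since $x(s)\to x_*$, the same inequality gives convergence to this law, together with convergence of the mean.

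For $q\ge1$, convexity and Taylor's formula give

$$
\mathcal G_{m_*}\omega^q=x_*^2\Lambda(q)\,\omega^q+R_q(\omega),\qquad0<R_q(\omega)\le C(1+\omega^{q-1}).\tag{16}
$$

If $q<\kappa$, the $q$th moment of a walk started at zero stays bounded, so the stationary moment is finite by Fatou's lemma. Suppose the stationary moment of order $\kappa$ were finite. Then $\omega^\kappa$ would have integrable total variation on bounded time intervals, and stationarity would give $\mathbb E R_\kappa=0$. This contradicts (16). ∎

For later use, expanding $(1-\rho y)^q$ to second order gives

$$
\Lambda(q)\le-q\rho g+\tfrac14q(q-1)\rho^2,\qquad q\ge2.\tag{17}
$$

As $\epsilon\to\infty$, we have $m_*\to g$, and (9) with $f=\omega^2$ shows that the stationary variance tends to $2\rho g^2/(4-\rho)$. To leading order in $r$, this recovers the width $\sqrt{ur/2}\,w^\star$ found in [2].

## IV. Convergence of the network to the random walk

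**Theorem 3.** *Under the assumptions of Section II, for every $\bar s<\infty$ and every Lipschitz function $f$,*

$$
\sup_{s\le\bar s}\max_i\Big|\frac1K\sum_jA_{ji}\,f\big(\omega_{ji}(K^2s)\big)-\mathbb Ef(\omega(s))\Big|\longrightarrow0\tag{18}
$$

*in probability as $N\to\infty$. The same holds for efferent synapses. In particular, all row and column sums of $W(K^2s)$, and hence its spectral radius, converge to $m(s)$ uniformly on $[0,\bar s]$.*

The weights make jumps of order one, but a given synapse does so only about once in a time $K^2$. We therefore divide time into blocks that are long for the neurons and short for the synapses.

### A. Conventions

Put $\delta=K^{-1/2}$. Blocks have length $L=\delta K^2$, and block $n$ starts at slow time $s_n=n\delta$. We use the maximum norm for vectors and the maximum absolute row sum for matrices. Constants $C$ never depend on $N$ or on the block.

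Put $\ell=K^\eta$. We write $F\prec H$ if $|F|\le C\ell^kH$, where the exponent $k$ is an absolute constant. Finitely many such exponents occur, and none depends on $\eta$ or on a moment order $q$. Fix $\eta>0$ so that all these factors $\ell^k$ are at most $K^{1/100}$.

A quantity is *negligible* if it is $O(K^{-D})$ for every $D$. Since $N\le K^{1/\gamma}$, negligible probabilities can be summed over neurons, pairs, and blocks.

We use Bernstein's inequality [18]. If a martingale $M$ starts at zero, has jumps at most $b$ in size, and has predictable quadratic variation at most $\sigma^2$, then

$$
\mathbb P(\sup|M|\ge y)\le2\exp\Big(-\frac{y^2}{2\sigma^2+2by/3}\Big).\tag{19}
$$

Write $k\sim i$ if there is a synapse between $k$ and $i$ in either direction. By (19), we may assume that every neuron has between $K/2$ and $3K$ neighbors.

With $\beta=\frac12\min(1,1/\tau_R)$, define

$$
\begin{gathered}
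z_i(t)=\int_0^te^{-\beta(t-\sigma)}dS_i(\sigma),\qquad\zeta_i=z_i+\sum_{k\sim i}z_k,\\
h_i(t)=\epsilon+\sum_k\int_0^te^{-(t-\sigma)}\,\omega_{ki}(\sigma-)X_k(\sigma-)\,dS_k(\sigma).
\end{gathered}\tag{20}
$$

By (2), $y_i\le z_i$ and $1-X_i\le Cz_i$.

Fix $\chi>0$ with $\max(m_0,m_*)\le1-2\chi$. A block is *regular* if, at its start,

$$
\|W\|\le1-\chi,\qquad\omega_{ji}\le\ell,\qquad h_i\le\ell^3,\qquad\zeta_i\le\ell^4\qquad\text{for all }i,j,\tag{21}
$$

and all earlier blocks were regular and not stopped. A block is *stopped* at the first time $\tau$ at which one of the last three bounds is exceeded by a factor of $2$, or some neuron has fired more than $\ell^6K^{1/2}$ times in the block.

In the next three subsections we condition on the start of a regular block and measure time from there. The symbols $W$ and $\omega_{ji}$ without a time argument refer to that start. After $\tau$ we suppress all spikes and continue $h$ by $\dot h=\epsilon\mathbf1-h+Wh$, so that $h\prec1$ throughout. Finally, put $Q_a=e^{a(W-I)}$. This matrix is nonnegative and $\|Q_a\|\le e^{-\chi a}$.

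### B. Activity within a block

Let $\operatorname{var}v_{ji}$ be the total variation of $v_{ji}$ during the block, and let $I_{ji}$ be the total potentiation of $\omega_{ji}$.

**Lemma 2.** *Up to time $\tau$,*

$$
K\lambda_i\le C\ell^5,\qquad X_i^k\,K\lambda_i-h_i\prec z_i+K^{-1}\quad(k=0,1,2).\tag{22}
$$

*Moreover,*

$$
\sum_{k\sim i}\operatorname{var}v_{ki}\prec K^{1/2},\qquad\mathbb E\operatorname{var}v_{ji}\prec\delta,\qquad\mathbb Ee^{I_{ji}}\le2,\tag{23}
$$

*and*

$$
dh=(\epsilon\mathbf1-h+Wh+R)\,dt+dM,\qquad\|R\|\prec\delta.\tag{24}
$$

*Here $M$ is a martingale whose predictable covariation rates satisfy $\Gamma_{kl}-K\sum_jW_{kj}W_{lj}h_j\prec\delta$ up to $\tau$. Except with negligible probability, the block is not stopped and the last two bounds of (21) hold at its end.*

*Proof.* The first bound in (22) follows from $cKG_i\le2\ell\zeta_i$. For the second, the product rule gives

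$$
\epsilon+cKG_i(t)-h_i(t)=\sum_k\int^te^{-(t-\sigma)}y_k(\sigma)\,d\omega_{ki}(\sigma),
$$

where the integral runs over the whole past. Spikes of $i$ contribute at most $C\ell^4z_i(t)$. A spike of a neighbor at time $\sigma$ contributes at most

$$
C\ell\,e^{-(t-\sigma)}y_i(\sigma)\le C\ell\,e^{-\beta(t-\sigma)}z_i(t),
$$

so all such spikes contribute at most $C\ell\zeta_i(t)z_i(t)$. Also $K\Phi(G_i)-cKG_i\prec K^{-1}$ and $1-X_i\le Cz_i$. This proves (22).

A spike of $i$ changes the weights adjacent to $i$ by at most $C\ell\zeta_i$ in total. A spike of a neighbor changes them by at most $C\ell y_i$. The neighbors fire at most $C\ell^4$ times per unit interval, and the sum of $\sup y_i$ over the unit intervals of the block is $\prec K^{1/2}$. This gives the first bound in (23). The other two hold because $\int y_j\,dS_i$ has bounded jumps and a compensator $\prec K^{-1}\int y_j\,dt\prec\delta$.

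The drift of $h_i$ is $\epsilon-h_i+\sum_kW_{ik}(t)X_kK\lambda_k$, and

$$
\Gamma_{kl}=K\sum_jW_{kj}(t)W_{lj}(t)X_j^2K\lambda_j.
$$

Substituting (22) causes errors $\prec K^{-1}$, since the $z$'s sum to at most $2\ell^4$ over a neighborhood. Replacing $W(t)$ by $W$ causes errors $\prec\delta$, by (23). This proves (24) and the formula for $\Gamma$.

Each $M_i$ has jumps at most $2\ell$, and $\Gamma_{ii}\le C\ell^4$. By (19), except with negligible probability its oscillation on every unit interval is at most $\ell^{5/2}$. Variation of constants in (24), with an integration by parts, then gives

$$
\|h(t)\|\le e^{-\chi t}\ell^3+C\ell^{5/2}.
$$

By (22), a neuron and its neighbors have total intensity at most $7\ell^3$. Except with negligible probability they fire at most $8\ell^3$ times in each unit interval, so $\zeta_i(t)\le e^{-\beta t}\ell^4+C\ell^3$. Likewise each neuron fires at most $C\ell^5K^{1/2}$ times, and (23) gives $I_{ji}\le\ell$. These bounds hold at $\tau$ as well, and they exclude every cause of stopping. ∎

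By (22), the spikes in a block can be embedded in independent Poisson processes of rate $C\ell^5/K$. We refer to this as *Poisson domination*.

### C. Statistics of spike pairs

Fix a reference value $m\in[0,1-\chi]$ and let $x=\epsilon/(1-m)$. The scaled rates $\mathbf x=(x_i)$ associated with $W$ satisfy

$$
\mathbf x:=\epsilon(I-W)^{-1}\mathbf1,\qquad\mathbf x-x\mathbf1=x(I-W)^{-1}(W\mathbf1-m\mathbf1).\tag{25}
$$

We measure the inhomogeneity of $W$ by

$$
\begin{gathered}
d_1=\|W\mathbf1-m\mathbf1\|,\qquad d_2=\max_{i\ne j}\Big\{|K(W^2)_{ij}-pm^2|+|K(WW^{\mathsf T})_{ij}-pm^2|\Big\},\\
d_0=pd_1+d_2+\delta^{1/2}.
\end{gathered}\tag{26}
$$

By (25), $x_i=x+O(d_1)$. The next lemma adapts Hawkes's covariance calculation [19] to the nonlinear network with moving weights.

**Lemma 3.** *Let $i\ne j$ and $|\psi(a)|\le e^{-a}$. Let $\Psi_{ji}$ be the sum of $\psi(t-\sigma)$ over spikes $\sigma\in[\ell,L-\ell]$ of $j$ and spikes $t\in(\sigma,\sigma+\ell]$ of $i$. Then*

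$$
\mathbb E\Psi_{ji}=\delta\int_0^\infty\pi_{ji}(a)\psi(a)\,da+O(\delta d_0),\qquad\pi_{ji}(a)=x_ix_j+x_j\omega_{ji}e^{-a}+p\,b_m(a).\tag{27}
$$

*Proof.* We omit the negligible contributions from stopping. Put $\hat h=h-\mathbf x$, so that

$$
d\hat h=[(W-I)\hat h+R]\,dt+dM.
$$

For $t\ge\ell/2$ it follows that $\mathbb E\hat h\prec\delta$. Hence $\mathbb E\Gamma_{kl}=xpm^2+O(d_0)$ for $k\ne l$.

The matrix $\Sigma=\mathbb E\,\hat h\hat h^{\mathsf T}$ satisfies

$$
\dot\Sigma=(W-I)\Sigma+\Sigma(W-I)^{\mathsf T}+\mathbb E\Gamma,
$$

up to entrywise errors $\prec\delta$. Diagonal entries enter the off-diagonal equations only with coefficients $\prec K^{-1}$. Subtract $xpm^2/[2(1-m)]$ from each off-diagonal entry. The differences obey a linear system that contracts the maximum norm at rate $2\chi$ and has a source $O(d_0)$. Thus

$$
\Sigma_{kl}(t)=\frac{xpm^2}{2(1-m)}+O(d_0),\qquad k\ne l,\quad t\ge\ell.\tag{28}
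$$

Compensating the spikes of $i$ gives

$$
\mathbb E\Psi_{ji}=\mathbb E\int_\ell^{L-\ell}dS_j(\sigma)\int_0^\ell\psi(a)\,\lambda_i(\sigma+a)\,da.
$$

By Poisson domination, $\mathbb E\int z_i(\sigma+a)\,dS_j(\sigma)\prec L/K^2$. So (22) lets us replace $\lambda_i$ by $h_i/K$, with an error $\prec\delta/K$.

Each spike time $\sigma$ is a stopping time. Given the history up to and including that spike, the mean of $h_i(\sigma+a)$ is $x_i+(Q_a\hat h(\sigma))_i$, up to an error $\prec\delta$. The spike itself adds $\omega_{jk}(\sigma-)X_j(\sigma-)$ to $h_k$.

We now compensate the spikes of $j$. By (22) and $\mathbb Ez_j(\sigma)\prec K^{-1}$, we may replace $K\lambda_j$ and $X_jK\lambda_j$ by $h_j$. By (23), we may replace $\omega_{jk}(\sigma-)$ by $\omega_{jk}$. The result is

$$
\mathbb E\Psi_{ji}=\frac1{K^2}\int_\ell^{L-\ell}\!d\sigma\int_0^\ell\!da\,\psi(a)\Big[x_ix_j+\sum_k(Q_a)_{ik}\Sigma_{kj}(\sigma)+x_jK(Q_aW)_{ij}+O(\delta^{1/2})\Big].\tag{29}
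$$

It remains to evaluate the two matrix terms. For $n\ge1$, the entries of $W^n$ are at most $\ell/K$, and

$$
\|W^n\mathbf1-m^n\mathbf1\|\le n(1-\chi)^{n-1}d_1\le Cd_1.
$$

The term $k=j$ in (29) is therefore $\prec K^{-1}$, and (28) gives

$$
\sum_k(Q_a)_{ik}\Sigma_{kj}=\frac{xpm^2}{2(1-m)}e^{-(1-m)a}+O(d_0).
$$

In the same way, writing $W^n=W^{n-2}W^2$ gives $K(W^n)_{ij}=pm^n+O(d_0)$ uniformly in $n\ge2$. Summing the exponential series,

$$
K(Q_aW)_{ij}=\omega_{ji}e^{-a}+pm\big(e^{-(1-m)a}-e^{-a}\big)+O(d_0).
$$

Substitution in (29) yields (27). ∎

### D. One step of the walk

Let $v$ and $v^+$ be the values of $v_{ji}$ at the start and end of the block, and write $\Delta f(v_{ji})=f(v^+)-f(v)$. Let $\mathcal G^{ji}$ be the operator (9) with the rates $\pi_{ji}$ and $\pi_{ij}$.

**Lemma 4.** *If $\|f\|_q\le1$, then*

$$
\mathbb E\,\Delta f(v_{ji})=\delta\,\mathcal G^{ji}f(v)+O(\delta d_0\langle v\rangle^q).\tag{30}
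$$

*If $i,j,k$ are distinct and $\|f\|_2,\|\tilde f\|_2\le1$, then*

$$
\mathbb E|\Delta f(v_{ki})|\prec\delta,\qquad\mathbb E|\Delta f(v_{ki})\,\Delta\tilde f(v_{kj})|\prec\delta^2.\tag{31}
$$

*Proof.* An *encounter* consists of a spike of $i$ and a spike of $j$ at most $\ell$ apart. Let $\mathcal E$ be the event that at least one of the following occurs:

- the block is stopped;
- $i$ or $j$ fires within $\ell$ of an end of the block;
- three spikes of these two neurons fall in an interval of length $2\ell$;
- there are two disjoint encounters.

The first has negligible probability. By Poisson domination, the others have probabilities $\prec K^{-1}$, $\prec L/K^3$, and $\prec(L/K^2)^2$. Thus $\mathbb P(\mathcal E)\prec\delta^2$. The same count shows that the number $\mathcal N$ of encounters has $\mathbb E\,\mathcal N(\mathcal N-1)\prec\delta^2$, and hence $\mathbb E[\mathcal N;\mathcal E]\prec\delta^2$.

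Outside $\mathcal E$ there is at most one encounter. Its first spike finds $X=1$ and $y=0$, and its second spike finds the partner's $y$ equal to $e^{-a}$, all up to negligible errors. Every spike other than this second one finds the partner's $y$ at most $2\ell^4e^{-\beta\ell}$. Therefore $\Delta f=\Psi_{ji}+\Psi_{ij}$ up to a negligible error, where the two sums use $\psi(a)=f(J_av)-f(v)$ and $\psi(a)=f(J'_av)-f(v)$. Both functions are $O(e^{-a}\langle v\rangle^q)$.

On $\mathcal E$, the two sums contribute $\prec\delta^2\langle v\rangle^q$ in expectation. Also $\langle v^+\rangle\le\langle v\rangle+I_{ji}+I_{ij}$, so (23) and Hölder's inequality give

$$
\mathbb E[|\Delta f|;\mathcal E]\le C\langle v\rangle^q\,\mathbb P(\mathcal E)^{9/10}\le C\delta^{3/2}\langle v\rangle^q.
$$

Lemma 3 now gives (30).

The first bound in (31) follows from (23). The product in the second is always $\prec1$. It is negligible unless one pair is exceptional or both pairs have an encounter. By the same count of three or four spikes, these events have probability $\prec\delta^2$. ∎

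### E. Proof of Theorem 3

In block $n$, use the reference value $m(s_n)$, and let $d(n)=d_1+d_2$ at its start. Let $\nu$ be the first $n$ for which the block is not regular or $d(n)>\chi$. All sequences below are stopped at $\nu$, and $s_n\le\bar s+1$.

*Moments.* Put $V_q(v)=1+\omega^q+\omega'^q$. Since $\mathcal G^{ji}V_q\le CV_q$, Eq. (30) bounds $\mathbb EV_q(v_{ji})$ by a constant at all block boundaries, for every $q$. By Markov's inequality, the bound $\omega_{ji}\le\ell$ fails with negligible probability. Together with Lemma 2, this leaves $d(n)>\chi$ as the only cause of $\nu$ that we must exclude.

We also need the averages

$$
\bar V_i=\frac1K\sum_{k\sim i}V_6(v_{ki}).
$$

Their conditional drifts per block are at most $C\delta\bar V_i$, and their increments are $\prec\delta$ by (23). By (19), a martingale with $O(1/\delta)$ such increments stays below $K^{-1/5}$, except with negligible probability. Gronwall's inequality then gives $\max_i\bar V_i\le C$.

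*Test functions.* Fix a final index $\bar n$. Apply $P_{s_n,s_{\bar n}}$ to either $\alpha f(\omega)$ or $\alpha'f(\omega')$, and call the result $F_n$. It vanishes on unconnected pairs, and $\|F_n\|_2\le C$ by Lemma 1. Since $x_i=x+O(d_1)$, we have

$$
\mathcal G^{ji}F_{n+1}=\mathcal G_{m(s_n)}F_{n+1}+O(d_1\langle v\rangle^3).
$$

Comparing (30) with (10) gives

$$
\mathbb E\,F_{n+1}(v^+)-F_n(v)=O\big(\delta\,[d(n)+\delta^{1/2}]\,\langle v\rangle^4\big).\tag{32}
$$

For two such families $F_n,\tilde F_n$ and for $i\ne j$, consider at the start of block $n$

$$
U_n=\frac1K\sum_{k\ne i}F_n(v_{ki}),\qquad\tilde U_n=\frac1K\sum_{k\ne i,j}F_n(v_{ki})\tilde F_n(v_{kj}).\tag{33}
$$

By (10) and (23), their increments are $\prec\delta$. By (32) and the bound on $\bar V$, their conditional drifts are $O(\delta[d(n)+\delta^{1/2}])$. For $\tilde U_n$ this also uses (31) and $F_{n+1}(v)-F_n(v)\prec\delta$ to bound the product of two increments. Hence, except with negligible probability, for all $i,j$ and all $\bar n\le\nu$,

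$$
|U_{\bar n}-U_0|+|\tilde U_{\bar n}-\tilde U_0|\le CK^{-1/5}+C\delta\sum_{n<\bar n}d(n).\tag{34}
$$

*Closure.* At time zero, each sum in (33) has independent bounded terms. By (19), $U_0=\mathbb Ef(\omega(s_{\bar n}))+o(1)$. When both families are built from the identity function, $\tilde U_0=p\,m(s_{\bar n})^2+o(1)$. These estimates are uniform in the indices.

With the identity function, the final values in (33) include $(W\mathbf1)_i$, $K(W^2)_{ij}$, and $K(WW^{\mathsf T})_{ij}$. Therefore

$$
d(\bar n)\le o(1)+C\delta\sum_{n<\bar n}d(n).
$$

Gronwall's inequality gives $\max_nd(n)=o(1)$. So, with probability tending to one, $\nu$ is not reached. Equation (34) now proves (18) and its efferent version at block boundaries, and (23) extends them to intermediate times. ∎

## V. Avalanches and stability

### A. Avalanche statistics

The conductance $G_i(t)$ is a sum of terms $w_{ji}(t)\,uX_j(\sigma-)e^{-(t-\sigma)}$, one for each earlier presynaptic spike. Give each spike produced by $\Phi(G_i)$ a parent, chosen with probability proportional to these terms. An *avalanche* consists of a noise spike and its descendants, which we record for a time $K$. Its size is the number of these spikes, and its duration is the time from the first to the last.

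**Theorem 4.** *Fix $s$ and put $m=m(s)$. For the avalanche started by the first noise spike after time $K^2s$, as $N\to\infty$,*

$$
\mathbb P(\mathrm{size}=n)\to\frac{(mn)^{n-1}e^{-mn}}{n!},\qquad\mathbb P(\mathrm{duration}>t)\to1-e^{-m\varphi(t)},\tag{35}
$$

*where $\dot\varphi=1-e^{-m\varphi}-\varphi$ and $\varphi(0)=1$. As $s\to\infty$ and then $\epsilon+p\to0$, these laws approach those for $m=1$, which satisfy*

$$
\mathbb P(\mathrm{size}=n)\sim\frac{n^{-3/2}}{\sqrt{2\pi}},\qquad\mathbb P(\mathrm{duration}>t)\sim\frac2t.
$$

*Proof.* We work up to the first failure of the estimates of Section IV. With probability tending to one, this does not occur during the recording.

Call neuron $j$ *rested* if $z_j\le\delta$. Summing $\zeta_i\prec1$ over $i$ gives $\sum_jz_j\prec N/K$, so the fraction of unrested neurons is $\prec\delta$. The initiating spike occurs at a uniformly chosen neuron, which is therefore rested with probability tending to one.

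A spike of $j$ at time $\sigma$ produces children at $i$ with intensity

$$
\frac{\Phi(G_i)}{cG_i}\,W_{ij}(t)\,X_j(\sigma-)\,e^{-(t-\sigma)}.
$$

The first factor is $1+o(1)$, since $G_i\prec K^{-1}$. If $j$ was rested, then $X_j(\sigma-)=1-O(\delta)$. By Theorem 3, the sum over $i$ is then $(m+o(1))e^{-(t-\sigma)}$. At most $\zeta_j/\delta\prec K^{1/2}$ neighbors of $j$ are unrested, and they contribute $o(1)e^{-(t-\sigma)}$.

By thinning, up to any fixed size the avalanche can be coupled, with probability tending to one, to the branching process in which an individual of age $a$ gives birth at rate $me^{-a}$. That process is almost surely finite, so the restriction on size can be removed.

The laws of this branching process are classical [7,19,20]. The total progeny for Poisson$(m)$ offspring has the Borel distribution in (35). For the duration, let $\varphi(t)$ be the probability that the sum of a duration and an independent unit exponential exceeds $t$. Splitting at the first generation gives $\mathbb P(\mathrm{duration}\le t)=e^{-m\varphi(t)}$, and differentiating the convolution gives the equation for $\varphi$.

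Both laws are continuous in $m$, so (1) gives the approach to $m=1$. There, Stirling's formula and $\dot\varphi=-\varphi^2/2+O(\varphi^3)$ give the stated tails. ∎

For $m$ near $1$, the size distribution has an exponential cutoff at $(m-1-\ln m)^{-1}$. By (1), this is of order $(\epsilon+p)^{-2}$ at late times. Noise spikes arrive in the whole network at rate $\epsilon/p_N$, so the result includes the slowly driven regime $\epsilon\ll p\ll1$.

### B. Stability analysis

Theorem 3 leaves open whether small differences between neurons eventually grow and destroy the organized state. For sparse networks and small fixed $r$, they do not on polynomial time scales.

**Theorem 5.** *Let $p=0$. For every $D>0$ there is $r_0=r_0(D,\gamma,g)>0$ such that, for each fixed $r<r_0$ and $\epsilon>0$,*

$$
\sup_{s\le K^D}\|W(K^2s)\mathbf1-m(s)\mathbf1\|\longrightarrow0
$$

*in probability. The branching ratio therefore follows $m(s)$ over the same interval.*

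In the rest of this section, $m=m_*$ and $x=x_*$. Let $\Pi_{ij}=A_{ji}/\sum_kA_{ki}$, a stochastic matrix. We first study the deterministic equations

$$
\frac{d\bar W_{ij}}{ds}=\rho\,\bar x_j\big[g\bar x_i\Pi_{ij}-(\bar x_i-g/2)\bar W_{ij}\big],\qquad\bar{\mathbf x}=\epsilon(I-\bar W)^{-1}\mathbf1,\tag{36}
$$

which preserve nonnegativity. Put $\mu=\bar W\mathbf1-m\mathbf1$.

**Lemma 5.** *There is a constant $C_1$ with the following property. For each $\bar s$, if $\bar W(0)\ge0$ and $\|\mu(0)\|$ is small enough, then $\|\mu(s)\|\le C_1e^{-k_*s}\|\mu(0)\|$ for $s\le\bar s$. Neither $C_1$ nor the smallness condition depends on $N$ or $\Pi$.*

*Proof.* Summing (36) over $j$ gives

$$
\dot\mu_i=\rho\big[g\bar x_i(\Pi\bar{\mathbf x})_i-(\bar x_i-g/2)(\bar x_i-\epsilon)\big].
$$

By (25), $\bar{\mathbf x}-x\mathbf1=x(I-\bar W)^{-1}\mu$. Put $H=\bar W-m\Pi$, which need not be small. As long as $\|\mu\|\le(1-m)/2$, expansion with $gx=m(x-g/2)$ and $x-\epsilon=mx$ gives

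$$
\begin{aligned}
\dot\mu&=-\big[k_*+\rho(m-g)x^2(I-m\Pi)^{-1}\big]\mu+O\big((\|H\|+\|\mu\|)\|\mu\|\big),\\
\dot H&=-k_*H+O(\|\mu\|).
\end{aligned}
$$

In particular, $\|\mu(s)\|\le e^{Cs}\|\mu(0)\|$. For small $\|\mu(0)\|$ the solution thus exists on $[0,\bar s]$, with $\|H(s)\|\le2e^{-k_*s}+C(\bar s)\|\mu(0)\|$.

For $t\ge0$, the function $\exp[-t/(1-m\xi)]$ has modulus at most $1$ on the complex disk $|\xi|<1/m$. By Cauchy's estimate, its $n$th Taylor coefficient is at most $m^n$ in modulus. Hence

$$
\|\exp[-t(I-m\Pi)^{-1}]\|\le\frac1{1-m}.
$$

Since $m>g$, variation of constants now gives

$$
e^{k_*s}\|\mu(s)\|\le C\|\mu(0)\|+C(\bar s)\|\mu(0)\|^2+C\int_0^se^{-k_*s'}\big[e^{k_*s'}\|\mu(s')\|\big]\,ds',
$$

with $C$ independent of $\bar s$. The factor $e^{-k_*s'}$ is integrable, so Gronwall's inequality proves the claim once $C(\bar s)\|\mu(0)\|\le1$. ∎

*Proof of Theorem 5.* Choose $q\ge6$ with $\eta q>D+1+2/\gamma$, and take $r_0=4g/(q-1)$. By (17), $\Lambda(q)$ and $\Lambda(6)$ are negative. By (16), there are then $\chi_1\in(0,\chi)$ and $c_1>0$ such that $d_1\le\chi_1$ implies

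$$
\mathcal G^{ji}V_q\le C-2c_1V_q,
$$

and likewise for $V_6$. Here causal pairs across a reverse synapse only add depression, which has the favorable sign.

Start at a block boundary near a large fixed slow time $s^\circ$. The proof of Theorem 3 supplies regularity, the moment bounds, and $d_1\le|m(s^\circ)-m_*|+o(1)$ there. Let $\nu$ now be the first subsequent block that is not regular, has $d_1>\chi_1$, or has $\max_i\bar V_i$ above a large constant.

*Moments.* Since $p_N\to0$, Eq. (19) lets us assume that all in-degrees are $(1+o(1))K$, that any two neurons have $o(K)$ common neighbors, and that each neuron has $o(K)$ reciprocal partners. Before $\nu$, Hölder's inequality and the bound on $\bar V$ give

$$
d_0=o(1),\qquad\max_i\frac1K\sum_j\omega_{ji}\omega_{ij}=o(1).\tag{37}
$$

Equation (30) then yields $\mathbb EV_q(v^+)\le(1-c_1\delta)V_q(v)+C\delta$, and likewise for $V_6$.

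Thus $\mathbb E[V_q(v_{ji});\nu\ge n]$, evaluated at the start of block $n$, is bounded uniformly in $n$. The probability that a weight exceeds $\ell$ at a boundary up to $\nu$, before slow time $K^D+1$, is at most $CN^2K^{D+1/2}\ell^{-q}$, which tends to zero.

For $\bar V_i$, iterate the drift inequality and apply (19) to the martingale increments weighted by powers of $1-c_1\delta$. Except with negligible probability, $\bar V_i$ never exceeds its starting value plus a fixed constant. So a large enough threshold for $\bar V$ is never reached, and only $d_1>\chi_1$ remains to be excluded.

*Comparison with (36).* Divide time into epochs of equal, bounded slow length, each a whole number of blocks and long enough that the factor in Lemma 5 falls below $1/2$. In each epoch, start (36) from the actual matrix $W$. Taking $f=\omega$ in (30) gives

$$
\mathbb E\,\Delta\omega_{ji}=\delta\rho\Big\{x_j\big[gx_iA_{ji}-(x_i-g/2)\omega_{ji}\big]-\tfrac12x_i\omega_{ji}\omega_{ij}\Big\}+o(\delta)\langle v\rangle.
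$$

By (37), the conditional drift of $W$ is therefore $\delta$ times the right side of (36), evaluated at $W$, up to $o(\delta)$ in norm.

Fix a boundary $\bar n$ in the epoch, and let $\mathbf e$ be either $\mathbf1$ or $\bar{\mathbf x}(s_{\bar n})$. Both are known at the start of the epoch. The sequence

$$
\sum_j\mathbf e_j\exp\Big[-\rho\int_{s_n}^{s_{\bar n}}\bar x_j(\bar x_i-g/2)\,ds\Big]\big[W_{ij}(K^2s_n)-\bar W_{ij}(s_n)\big]
$$

starts at zero. It has increments $\prec\delta$ and conditional drifts $O(\delta\|\mathbf x-\bar{\mathbf x}\|)+o(\delta)$. By (19), except with negligible probability, at every $\bar n\le\nu$ we have

$$
\|(W-\bar W)\mathbf e\|\le o(1)+C\delta\sum_{n<\bar n}\|\mathbf x-\bar{\mathbf x}\|,
$$

where the sum runs over the earlier blocks of the epoch. Also

$$
\mathbf x-\bar{\mathbf x}=(I-W)^{-1}(W-\bar W)\bar{\mathbf x}.
$$

Gronwall's inequality gives $\|\mathbf x-\bar{\mathbf x}\|=o(1)$, and then $\|(W-\bar W)\mathbf1\|=o(1)$. These estimates are uniform over the polynomially many epochs.

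By Lemma 5, an epoch that starts with a small value $d_1=d$ has $d_1\le C_1d+o(1)$ throughout, and ends with $d_1\le d/2+o(1)$. Induction gives

$$
d_1\le C_1|m(s^\circ)-m_*|+o(1)
$$

up to slow time $K^D$. For large $s^\circ$ this is below $\chi_1$, so $\nu$ is not reached. Equation (23) covers times inside blocks, and Theorem 3 covers $[0,s^\circ]$. Since $s^\circ$ is arbitrary and $m(s)\to m_*$, the theorem follows. ∎

## VI. Summary and conclusion

For Poisson neurons with a linear response to weak input, under the scaling (5), the random-walk picture of [2] becomes exact once two kinds of spike pairs are added. Causal pairs push the branching ratio up to $1-O(\epsilon)$, whatever the value of $g\in(0,1)$. Pairs linked through other neurons, together with reciprocal synapses, hold it back by an amount of order $p$. In this setting, the suggestion of Chen and Jasnow that sparse networks are better suited to self-organized criticality is correct, and an all-to-all network ends up below $\sqrt g$ however weak the noise.

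The effect is large at moderate parameter values. As an illustration, evaluate the $p=0$ formulas with $K=100$, a decay time of 20 ms, noise at 0.01 Hz, and $g=1/2$. Equation (12) gives $m_*\approx0.96$ and a mean avalanche size of about 26, where the independence assumption predicts 2.

In all our results, $N\to\infty$ is taken before $\epsilon\to0$. We have not treated the opposite order or networks of bounded degree. For $p>0$ we have proved the bounds (13), but not convergence of $m(s)$. Whether a similar mechanism operates for hard-threshold neurons also remains open.
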